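# Finite-Memory Uncoupled Dynamics and Exact Equilibrium

Claude

*Autonomous unpublished manuscript*

#### Abstract

We determine, for regular games, when stationary uncoupled dynamics with finitely many states can bring the long-run frequencies of play to an exact Nash equilibrium. Call an equilibrium *anchored* if some player has at least as many indifference conditions as all the others together. If a regular game has an anchored equilibrium, then strategies with finite recall reach exact Nash equilibrium throughout a neighborhood of the game. If it has none, then each finite-memory dynamic, however it randomizes, fails in almost every nearby game. Games of the second kind exist whenever there are three or more players. Exact correlated equilibria, by contrast, can be reached with finite recall for any number of players, outside a set of games of arbitrarily small measure.

*Journal of Economic Literature* Classification Numbers: C72, C73, D83.

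*Keywords*: uncoupled, Nash equilibrium, correlated equilibrium, finite recall, finite memory

## 1 Introduction

Players who adjust their behavior over time usually know their own payoffs but not those of the others. Dynamics that respect this restriction are called *uncoupled*. Hart and Mas-Colell (2003) proved that smooth deterministic uncoupled dynamics without memory cannot converge stably to Nash equilibrium throughout a neighborhood of a three-player game due to Jordan (1993). Hart and Mas-Colell (2006) then showed that randomization and finite recall change the picture. For each $\varepsilon>0$, there are stationary uncoupled strategies under which the frequencies of play converge to a Nash $\varepsilon$-equilibrium. The recall they use grows without bound as $\varepsilon$ goes to zero.

This leaves open whether the obstacle has been removed or only made small. Can players with a fixed finite memory produce equilibrium frequencies exactly? Finiteness alone does not rule this out. The probabilities with which a player moves may be arbitrary functions of his payoffs, so the long-run frequencies can vary continuously with the game.

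We answer the question near every regular game, and the answer depends only on the sizes of the equilibrium supports. Suppose that player $i$ uses $d_i+1$ actions in an equilibrium. We call the equilibrium *anchored* if $d_i\ge\sum_{j\ne i}d_j$ for some $i$. Near a regular game that has an anchored equilibrium, exact convergence is possible with finite recall. Near one that has none, each stationary uncoupled dynamic with finite memory fails in almost every game. This remains true of limits of such dynamics with a bounded number of states, such as the limit of vanishing noise.

Jordan's game is of the second kind. For exact equilibrium, then, an impossibility result around that game survives both randomization and arbitrary finite memory. The difficulty is specific to Nash equilibrium: with any number of players, finite recall suffices to reach an exact *correlated* equilibrium outside a set of games of arbitrarily small measure.

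The explanation is algebraic. Each player may process his own payoffs in any way, but a finite Markov chain combines the contributions of different players only by addition, multiplication, and division. In generic games these operations suffice for anchored equilibria and for suitable correlated equilibria. An unanchored equilibrium requires something like $\sqrt{v+w}$, where $v$ and $w$ are known to different players.

Section 2 contains the definitions. Section 3 deals with Nash equilibria, and Section 4 with correlated equilibria. Section 5 discusses the scope of the results and earlier work. The impossibility theorem is proved in the Appendix.

## 2 The Setting

There are $N\ge2$ players. Player $i$ has a finite action set $A^i$ with at least two elements, and $A:=A^1\times\dots\times A^N$. These data are fixed. A *game* is a list $U=(u^1,\dots,u^N)$ of payoff functions $u^i:A\to(-1,1)$. The games form a cube, and "measure" and "almost every" refer to the uniform probability on it. A *box* is a set of games of the form $B^1\times\dots\times B^N$, where $B^i$ is a set of payoff functions of player $i$. A Nash $\varepsilon$-equilibrium is a profile of mixed actions at which no player can gain more than $\varepsilon$ by deviating. Distances between profiles are in the maximum norm.

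The game is played at times $t=1,2,\dots$, and the realized action combinations are observed by all. Let $\Phi_t\in\Delta(A)$ be their empirical distribution over the first $t$ periods.

An *uncoupled, $R$-recall, stationary strategy mapping* assigns to each player $i$ a mixed action that depends only on $u^i$ and on the last $R$ action combinations. The players randomize independently. Such a mapping *reaches Nash equilibrium* in $U$ if, whatever the first $R$ periods, $\Phi_t$ converges almost surely to the product distribution of an exact Nash equilibrium of $U$. *Reaching correlated equilibrium* is defined similarly.

Our negative results concern a wider class. An *uncoupled dynamic with $n$ states* consists of a set $\Sigma$ of $n$ states, each labeled by an action combination, and, for each game $U$, a Markov chain on $\Sigma$ with transition probabilities

$$p(\sigma,\sigma';U)=\prod_{i=1}^N p^i(\sigma,\sigma';u^i).\tag{1}$$

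The factors $p^i$ are arbitrary nonnegative Borel functions. The play is the sequence of labels. When $n$ is unspecified we speak of a *finite-memory dynamic*.

Borel strategy mappings with $R$-recall are of this form, with $\Sigma=A^R$. So are profiles of stochastic finite automata with private states, where a state of the chain lists the last action combination and the states of all the automata.

In a finite-memory dynamic, $\Phi_t$ converges almost surely. Its limit is the distribution of the label under the invariant distribution of the recurrent class that the chain enters. We call the distributions obtained from the recurrent classes the *limit distributions* of the dynamic in $U$.

Finally, consider a *support* $S=S^1\times\dots\times S^N$, where $\emptyset\ne S^i\subset A^i$. Put $d_i:=|S^i|-1$ and $d:=\sum_i d_i$. Fix a reference action in each $S^i$, and let $y^i\in\mathbb R^{d_i}$ list the probabilities of the other actions in $S^i$. The requirement that every player $i$ be indifferent among the actions in $S^i$ gives $d$ equations in $d$ unknowns,

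$$E(y;U)=0.\tag{2}$$

The $d_i$ equations of player $i$ do not involve $y^i$, and are affine in each $y^j$ with $j\ne i$. Their coefficients are linear in $u^i$. If the bound on payoffs is ignored, every system of this form arises from some game.

A Nash equilibrium with support $S$ is *regular* if every unused action is strictly inferior and the Jacobian $\partial E/\partial y$ is nonsingular. A game is *regular* if all its equilibria are. Almost every game is regular (Harsanyi 1973).

A support, or an equilibrium with that support, is *anchored* if

$$d_i\ge\sum_{j\ne i}d_j\quad\text{for some player }i,$$

and *unanchored* otherwise. Equilibria in which at most two players randomize are anchored. A completely mixed equilibrium of a $2\times2\times2$ game is unanchored, whereas one of a $3\times2\times2$ game is anchored.

## 3 Nash Equilibria

We begin with the negative result. It holds uniformly over all dynamics with a given number of states.

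**Theorem 1** *For every $n$ and every $\eta>0$ there is $\varepsilon>0$ with the following property. For each uncoupled dynamic with at most $n$ states there is a set of games of measure at most $\eta$, outside of which the marginals of every limit distribution are at distance more than $\varepsilon$ from every unanchored Nash equilibrium.*

Since $\eta$ is arbitrary, a given finite-memory dynamic can converge to an unanchored equilibrium only in a null set of games.

The proof is in the Appendix. It combines $K$ payoff functions of one player with $K$ lists of payoff functions of the others, which gives $K^2$ games. For large $K$, the long-run frequencies in these games satisfy a polynomial identity that does not depend on how the players use their payoffs. The unanchored equilibria of these games satisfy no identity of the same type.

We turn to what can be done. The players will send random messages through their actions, and then play for lengths of time that depend on the messages. Because the limit must be exact, messages may use only action combinations in the support of the target distribution, and the periods spent on them must be counted.

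A *scheme* on a box $B$ consists of:

- a nonempty set $S\subset A$, not necessarily a product;
- a set of players called *speakers*, such that for each speaker there are two elements of $S$ that differ only in his action;
- for each speaker $i$, a finite set of messages $\theta^i$, with positive probabilities $q^i(\theta^i;u^i)$ defined for $u^i\in B^i$;
- a positive integer $\nu(a,\theta)$ for each $a\in S$ and each list $\theta$ of messages.

The *outcome* of the scheme in a game $U\in B$ is the distribution on $S$ proportional to the expectation of $\nu(\cdot,\theta)$, when the messages are drawn independently.

**Proposition 2** *Let finitely many schemes be given, no two of which have the same one-element set $S$. There are an integer $R$ and an uncoupled, $R$-recall, stationary strategy mapping such that, in every game in the union of their boxes and from every initial history, $\Phi_t$ converges almost surely to the outcome of a scheme whose box contains the game.*

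**Proof.** Number the schemes $m=1,2,\dots$, and let $B_m$ be their boxes. We first define the *cycles* of scheme $m$, which are words over $S$. If $S=\{a\}$, the only cycle is the one-letter word $a$. Otherwise fix distinct $b,c\in S$. The cycle with messages $\theta$ has three parts:

- The *header* is $bb\,c\,(bc)^{m-1}\,bb$.
- Each speaker in turn spells his message in a binary code of fixed length. The two digits are represented by his two elements of $S$, and each digit is played twice.
- Each $a\in S$, in a fixed order, is repeated until it has occurred exactly $\nu(a,\theta)$ times in the whole cycle.

Multiplying $\nu$ by a large integer does not change the outcome. We may therefore assume that every run in the third part has length at least two.

A word is *$m$-admissible* if it is a segment of a concatenation of cycles of scheme $m$, and *admissible* if this holds for some $m$. Let $\ell$ be twice the greatest length of a cycle.

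An admissible word of length $\ell$ determines the scheme, the place reached in the current cycle, and the digits sent so far in that cycle. Indeed, if $|S|=1$ the word is constant, and it identifies the scheme by assumption. Otherwise it contains a whole cycle. The only letters of a concatenation that differ from both their neighbors are the $2m-1$ middle letters of each header. A header can thus be recognized, and it reveals $m$. The rest of the word is then read forward, since the messages of a cycle determine its length.

Take $R=2\ell$, and let the state be the last $R$ action combinations. Player $i$ plays as follows:

- If the state is $m$-admissible and $u^i\in B_m^i$, he continues scheme $m$. When it is his turn to choose a digit, he draws it according to $q^i(\cdot\,;u^i)$, conditional on his earlier digits in the cycle.
- Otherwise he chooses each of his actions with equal probability.

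Fix a game $U$ in the union of the boxes. Call a state *good* if it is $m$-admissible for some $m$ with $U\in B_m$. From a good state the players follow that scheme forever, and the cycles after the current one are independent and identically distributed. By the strong law of large numbers, $\Phi_t$ converges to the outcome of the scheme. Since there are finitely many states, it remains to show that from any other state a good one is reached with positive probability.

First, with positive probability a *violation* occurs, meaning that the last $\ell+1$ periods are not admissible. If the state is not admissible, everyone randomizes. At most two action combinations extend the last $\ell$ periods to an admissible word, and $|A|\ge4$, so a violation is possible at once. If the state is $m$-admissible and $u^i\notin B^i_m$, then player $i$ randomizes. In this period or the next, the scheme allows him only one action. With positive probability the play follows the scheme until then, and he then chooses another action.

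The violation remains inside the state for the next $\ell$ decisions, so everyone randomizes in those periods. Choose $m$ with $U\in B_m$. With positive probability the players begin a concatenation of cycles of scheme $m$, and continue it for as long as the state is not admissible. The state becomes admissible after at least $\ell$ and at most $R$ such periods. Its last $\ell$ letters are then $m$-admissible, so it is good. $\square$

The next result supplies the schemes. A *private quantity* of player $i$ is a continuous real function of $u^i$ alone.

**Proposition 3** *Let $S$ and the speakers be as in the definition of a scheme. For $U$ near $U_0$, let $\mu(U)$ be a distribution with support $S$. Suppose that each probability $\mu(U)(a)$ is a ratio of polynomials, with rational coefficients, in finitely many private quantities of the speakers, and that the denominators do not vanish at $U_0$. Then $\mu$ is the outcome of a scheme on an open box containing $U_0$.*

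**Proof.** After multiplication by a common denominator that is positive at $U_0$, the probabilities become polynomials $P_a$ that are positive at $U_0$. Each monomial is a rational number times a product of one factor per speaker, where a factor may be the constant $1$. Collect the factors of speaker $i$ in a vector $\varphi^i(u^i)$. Then $P_a$ is a form with rational coefficients that is linear in each $\varphi^i$.

For each speaker choose a simplex with rational vertices that contains $\varphi^i(u_0^i)$ in its interior. Take these simplices so small that every $P_a$ is positive on their product. The messages of $i$ are the vertices of his simplex. Their probabilities are the barycentric coordinates of $\varphi^i(u^i)$, which are positive near $u_0^i$.

The expected message is then $\varphi^i(u^i)$. By independence and linearity in each argument, the expectation of $P_a(\theta)$ equals the value of $P_a$ at the vectors $\varphi^i(u^i)$. Let $\nu(a,\theta)$ be $P_a(\theta)$ times a common positive integer that clears all denominators. $\square$

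**Theorem 4** *Let $\mathcal C$ be a compact set of games, each of which has a regular anchored Nash equilibrium. There are an integer $R$ and an uncoupled, $R$-recall, stationary strategy mapping that reaches Nash equilibrium in every game in a neighborhood of $\mathcal C$.*

**Proof.** Take $U_0\in\mathcal C$ and a regular anchored equilibrium of $U_0$, with support $S$. If $S=\{a\}$, use the scheme without speakers on the box of all games in which $a$ is an equilibrium. By regularity, this box is a neighborhood of $U_0$.

Otherwise, say $d_1\ge\sum_{j\ne1}d_j$. The $d_1$ equations of player 1 involve only $y^{-1}:=(y^2,\dots,y^N)$, so nonsingularity forces $d_1=\sum_{j\ne1}d_j$. The Jacobian with respect to $(y^1,y^{-1})$ is therefore

$$\begin{pmatrix}0&J_1\\ J_2&*\end{pmatrix},$$

where $J_1$ and $J_2$ are square and nonsingular.

By the implicit function theorem, the equations of player 1 locally determine $y^{-1}$ as a continuous function of $u^1$. Its coordinates are thus private quantities of player 1. The remaining equations are affine in $y^1$, with matrix $J_2$. Cramer's rule expresses $y^1$ rationally in $y^{-1}$ and the payoffs of the players $j\ne1$ with $d_j>0$.

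For $U$ near $U_0$ this solution is a Nash equilibrium with support $S$, because the unused actions remain strictly inferior. Let the speakers be the players with $d_i>0$. Proposition 3, applied to the product distribution of this equilibrium, gives a scheme on an open box containing $U_0$.

The interiors of finitely many of these boxes cover $\mathcal C$. Apply Proposition 2. $\square$

**Remark.** It follows that for each $\eta>0$ a single finite-recall mapping reaches Nash equilibrium in all the games that have an anchored equilibrium, apart from a set of measure at most $\eta$. When $N=2$, every equilibrium is anchored.

Theorems 1 and 4 together give the characterization.

**Theorem 5** *Let $U_0$ be a regular game.*

*(i) If $U_0$ has an anchored equilibrium, then some uncoupled, finite-recall, stationary strategy mapping reaches Nash equilibrium in every game in a neighborhood of $U_0$.*

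*(ii) If it has none, then $U_0$ has a neighborhood $\mathcal N$ with the following property. For each finite-memory dynamic, in almost every game in $\mathcal N$ and from every initial state, the probability that the marginals of $\Phi_t$ converge to a Nash equilibrium is zero.*

*In case (ii), moreover, for every $n$ and $\eta>0$ there is $\varepsilon>0$ such that each dynamic with at most $n$ states has probability zero of converging to a Nash $\varepsilon$-equilibrium, in all games in $\mathcal N$ outside a set of measure at most $\eta$.*

**Proof.** Part (i) is Theorem 4 with $\mathcal C=\{U_0\}$.

For (ii), let $U_k\to U_0$, and let $x_k$ be an equilibrium of $U_k$. Along a subsequence, $x_k$ converges to an equilibrium $x$ of $U_0$. For large $k$ in this subsequence, $x_k$ uses all the actions that $x$ uses. It uses no others, since those are strictly inferior at $x$. Hence there is a neighborhood $\mathcal N$ in which all equilibria are unanchored, and Theorem 1 gives (ii).

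For the last statement, let $\varepsilon_1$ be the distance given by Theorem 1 for $n$ and $\eta/2$. Consider the games that have a Nash $\varepsilon$-equilibrium at distance more than $\varepsilon_1$ from all their Nash equilibria. They form a measurable set which, by compactness of the set of mixed profiles, decreases to the empty set as $\varepsilon\downarrow0$. Choose $\varepsilon$ so that its measure is at most $\eta/2$. $\square$

Case (ii) occurs for every $N\ge3$ and all action sets. Label two actions of each player $0$ and $1$, and arrange players 1, 2, 3 in a circle. Each of the three, when playing $0$ or $1$, gets $1/2$ if his action differs from his predecessor's and $0$ otherwise. Any further player gets $0$ from action $0$. All remaining actions pay $-1/2$.

This is Jordan's game with dominated actions added. If one of the three players favors an action, then best replies around the circle force him to play the other. In the unique equilibrium, therefore, each of them plays $(1/2,1/2)$. The Jacobian is a nonzero multiple of a permutation matrix, so the game is regular. The equilibrium is unanchored, since $d_1=d_2=d_3=1$ and all other $d_i$ vanish.

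## 4 Correlated Equilibria

A distribution $\mu\in\Delta(A)$ is a *correlated equilibrium* if, for each player $i$ and all distinct $j,k\in A^i$,

$$\sum_{a:\,a^i=j}\mu(a)\,[u^i(k,a^{-i})-u^i(a)]\le0.\tag{3}$$

These conditions are linear, so solutions that are rational in the payoffs are easy to find. There is a different difficulty. The support of a correlated equilibrium need not be a product, and a player whose payoffs enter the solution might be unable to send a message without leaving the support. The proof below shows that in almost every game there is a solution for which this does not happen.

**Theorem 6** *For any number of players and every $\eta>0$, there are an integer $R$ and an uncoupled, $R$-recall, stationary strategy mapping that reaches correlated equilibrium in all games outside a set of measure at most $\eta$.*

**Proof.** Let $U_0$ be a game whose payoffs are algebraically independent over the rationals. Almost every game is of this kind. We construct a scheme around $U_0$ whose outcomes are correlated equilibria.

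By averaging, choose a correlated equilibrium $\mu_0$ of $U_0$ that has the largest possible support $S$ and the largest possible set of strict inequalities in (3). Let $T$ be the set of triples $(i,j,k)$ such that player $i$ uses $j$ in some element of $S$ and (3) is an equality at $\mu_0$. These equalities hold at every correlated equilibrium of $U_0$. Let $M(U)$ be the matrix with rows indexed by $T$, columns indexed by $S$, and entries

$$M(U)_{(i,j,k),a}=\mathbf 1\{a^i=j\}\,[u^i(k,a^{-i})-u^i(a)].$$

A minor of $M$ that vanishes at $U_0$ vanishes identically, so the rank of $M$ is constant near $U_0$. Cramer's rule therefore describes its kernel in terms of a fixed set of free coordinates. Give these coordinates rational values close to those of $\mu_0$.

For $U$ near $U_0$ we obtain a positive vector $z(U)\in\mathbb R^S$, rational in the entries of $M(U)$, such that

$$M(U)z(U)=0\tag{4}$$

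and such that the inequalities that are strict at $\mu_0$ remain strict. After normalization, $z(U)$ is a correlated equilibrium of $U$. It depends only on the payoffs of the players who appear in $T$. We show that all of them can be speakers.

Suppose that $M(U_0)\zeta\le0$ for some $\zeta\in\mathbb R^S$. For small $\lambda>0$, the vector $\mu_0+\lambda\zeta$ is proportional to a correlated equilibrium, and so $M(U_0)\zeta=0$. By Stiemke's theorem of the alternative, there is then a strictly positive vector $\alpha\in\mathbb R^T$ with $\alpha^\top M(U_0)=0$. Differentiate (4) at $U_0$ with respect to a payoff $u^i(b)$, and multiply by $\alpha^\top$. This gives

$$\alpha^\top\,\frac{\partial M}{\partial u^i(b)}\,z(U_0)=0.\tag{5}$$

Take $(i,j,k)\in T$ and $a\in S$ with $a^i=j$, and put $b=(k,a^{-i})$. If $b$ were not in $S$, then $u^i(b)$ would appear in $M$ only with a plus sign. It does appear, in row $(i,j,k)$ and column $a$, so the left side of (5) would be positive. Hence $b\in S$, and $a$ and $b$ differ only in the action of player $i$.

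Proposition 3 now gives a scheme on an open box containing $U_0$. If $S=\{a\}$, enlarge the box to all the games in which $a$ is a pure Nash equilibrium. The interiors of the boxes so obtained cover a set of full measure, so finitely many of them cover a set of measure at least $1-\eta$. Apply Proposition 2. $\square$

## 5 Discussion and Comments

We close with the scope of the results and their relation to earlier work.

(a) *Convergence*: The positive results concern the joint frequencies of play. They do not assert convergence of period-by-period behavior, which finite recall cannot guarantee in general (Hart and Mas-Colell 2006, Theorem 6). The negative results use only marginal frequencies. They therefore also exclude convergence of behavior, which would almost surely imply convergence of the frequencies.

(b) *The exceptional sets*: A null set must be allowed in Theorem 5(ii), since constant strategies can be fitted to any one game.

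In the positive results, $\eta$ cannot be replaced by zero, even for $2\times2$ games. In games of the matching-pennies type, the unique Nash equilibrium is also the unique correlated equilibrium. Player 1 plays action $1$ with a probability $p$ determined by $u^2$, and player 2 with a probability $q$ determined by $u^1$. Suppose that an $R$-recall mapping succeeded in almost all such games with $p,q<1/(4R)$. The state consisting of $R$ repetitions of $(0,0)$ would have frequency above $1/2$, so player 1 would play action $1$ there with probability at most $2p$. This probability depends only on $u^1$, while $p$ can be arbitrarily small, so it vanishes for almost every such $u^1$. The same holds for player 2. The state is then absorbing, which contradicts $p>0$.

(c) *Vanishing noise and other extensions*: Some procedures, such as that of Young (2009), are studied in the limit as a noise parameter goes to zero. Take any sequence of dynamics with at most $n$ states. A game in which their limit distributions approach an unanchored equilibrium belongs to all but finitely many of the exceptional sets of Theorem 1. Such games have measure at most $\eta$ for every $\eta$, so they form a null set.

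Exact convergence also remains impossible if each player chooses the size of his finite automaton as a Borel function of his payoffs, since this gives only countably many cases. Finally, the proof uses (1) only to separate one player from the rest. Near Jordan's game it applies even if players 2 and 3 know each other's payoffs.

(d) *Other uncoupled dynamics*: Finiteness cannot be dropped from Theorem 5(ii). Building on Foster and Young (2006), Germano and Lugosi (2007) obtain convergence to exact Nash equilibrium in generic games by using ever longer tests. The procedures of Foster and Vohra (1997) and Hart and Mas-Colell (2000) approach the set of correlated equilibria by using statistics of the entire past. Theorem 6 gives convergence to a point with finite recall, although its strategies are designed for the purpose and are not adaptive heuristics.

For pure equilibria, memory and recall requirements are studied by Babichenko (2010) and by Jaggard, Lutz, Schapira, and Wright (2014), who raise the corresponding question for mixed equilibria. Hart and Mansour (2010) and Babichenko and Rubinstein (2017) bound from below the time needed to reach equilibrium in large games. The obstruction found here is present already in $2\times2\times2$ games with unlimited time.

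(e) *Sources of the methods*: The combination of random search, individual tests, and a self-repeating pattern in Proposition 2 comes from Hart and Mas-Colell (2006). The link between finite automata and rational functions is developed by Mossel and Peres (2005) for the simulation of one biased coin by another. Irrationality alone is no obstacle in our setting: the anchored equilibria of $3\times2\times2$ games involve square roots. The dimension count in Claim 1 below follows the method of Shoup and Smolensky (1997). The vector $\alpha$ in the proof of Theorem 6 is related to the dual vectors of Myerson (1997).

The equality $d_i=\sum_{j\ne i}d_j$ is the *boundary format* of Gelfand, Kapranov, and Zelevinsky (1994). McKelvey and McLennan (1997) count the solutions of (2) by matching equations with variables of other players, a device also used in Claim 2. Abo, Portakal, and Sodomaco (2025) study the games in which these solutions coincide.

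(f) *Rates*: Theorem 5 shows that the memory needed for most games near Jordan's game tends to infinity with the required accuracy. We have not determined how fast.

## Appendix: Proof of Theorem 1

Call a polynomial *multiaffine* if it has degree at most one in each variable. Claim 1 shows that long-run frequencies satisfy a multiaffine identity. Claims 2 and 3 show that unanchored equilibria do not.

**Claim 1.** *Let $P$ and $Q$ be real polynomials on $\mathbb R^m\times\mathbb R^m$. There are an integer $K$ and a nonzero multiaffine polynomial $Z$ in $K^2$ variables such that*

$$Z\left(\left(\frac{P(f_r,g_s)}{Q(f_r,g_s)}\right)_{r,s\le K}\right)=0$$

*for all $f_1,\dots,f_K,g_1,\dots,g_K\in\mathbb R^m$ for which the denominators are nonzero.*

**Proof.** Let $e$ bound the degrees of $P$ and $Q$. For each set $I$ of pairs $(r,s)$, form the polynomial

$$\prod_{(r,s)\in I}P(f_r,g_s)\prod_{(r,s)\notin I}Q(f_r,g_s).$$

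These $2^{K^2}$ polynomials have degree at most $eK^2$ in $2mK$ variables. They therefore lie in a space of dimension at most $(eK^2+1)^{2mK}$. For large $K$ this is less than $2^{K^2}$, so they satisfy a nontrivial linear relation. Divide it by the product of all the $Q(f_r,g_s)$. $\square$

Now fix an unanchored support, so that $2d_i<d$ for all $i$. Number the players so that $d_1\ge d_2\ge\cdots$; then $d_3\ge1$. Write a game as $U=(v,w)$, where $v=u^1$ and $w=(u^2,\dots,u^N)$. In Claims 2 and 3, the payoffs and the solutions of (2) may be any complex numbers.

**Claim 2.** *There is a nonzero polynomial $D(v,w)$ such that, with $\Omega:=\{D\ne0\}$:*

*(i) over $\Omega$ the solutions of (2) form a finite unbranched covering, and continuation along loops in $\Omega$ permutes them transitively;*

*(ii) there is a game $(v^*,w^*)$ such that neither $D(v^*,\cdot)$ nor $D(\cdot,w^*)$ is identically zero, and every neighborhood of $(v^*,w^*)$ contains a loop in $\Omega$ that permutes the solutions nontrivially.*

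**Proof.** We first construct a game $\bar U$ with a double solution. Put $k=4$ if $(d_1,d_2,\dots)=(1,1,1,1,0,\dots,0)$, and $k=3$ otherwise. For each player $i\le k$, select one of his variables, $z_i$, and one of his equations. With indices taken modulo $k$, let the selected equations be

$$z_2-z_3+z_2z_3=0\quad\text{for player }1,\qquad z_{i+1}-z_{i+2}=0\quad\text{for }2\le i\le k.$$

None of them involves a variable of its own player.

No player owns more than half of the $d-k$ remaining variables. For $k=4$ there are none. For $k=3$ and $i\le3$, we have $2(d_i-1)\le d-3$. For $k=3$ and $i\ge4$ with $d_i>0$, we have $d\ge4d_i\ge2d_i+2$. Equality throughout occurs only in the case assigned to $k=4$, so $2d_i\le d-3$.

We can therefore match each remaining equation with a distinct remaining variable of another player. To do so, list the variables player by player, and shift the list cyclically by the size of the largest group. Let each remaining equation say that its matched variable is zero. This system has the form (2); let $\bar U$ be a game that yields it.

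Leave aside the selected equation of player 1. The other $d-1$ equations are linear and independent. They define the line on which $z_1=\dots=z_k$ and all other variables vanish. For $U$ near $\bar U$, by the implicit function theorem, they define near the origin a curve parametrized by $z=z_2$. On this curve the last equation reads $h(z;U)=0$, where $h$ is holomorphic and $h(z;\bar U)=z^2$.

By the Weierstrass preparation theorem, the solutions near the origin are the roots of a monic quadratic in $z$ whose coefficients are holomorphic in $U$. Let $\delta(U)$ be its discriminant. Subtracting a constant $\beta$ from the left side of the selected equation of player 1 gives $h=z^2-\beta$ and $\delta=4\beta$. Doing so for player 2 instead gives $h=z^2+\beta z-\beta$ and $\delta=\beta^2+4\beta$. Hence

$$\frac{\partial\delta}{\partial v}\ne0\quad\text{and}\quad\frac{\partial\delta}{\partial w}\ne0\qquad\text{near }\bar U.\tag{6}$$

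To prove (i), include the coefficients of (2) among linear coordinates for the space of games. A pair $(y,U)$ satisfying (2) is specified by choosing freely $y$ and all the coordinates except the $d$ constant terms. These pairs thus form a copy of $\mathbb C^{N|A|}$, and $(y,U)\mapsto U$ is a polynomial map between spaces of equal dimension. Its image contains a neighborhood of $\bar U$.

Such a map is a finite unbranched covering over the complement of some hypersurface $\{D=0\}$; see Mumford (1976, Chapter 3). The covering space is itself the complement of a hypersurface in $\mathbb C^{N|A|}$, so it is path-connected. This gives transitivity.

To prove (ii), note that by (6) the set $\{\delta=0\}$ is a smooth hypersurface near $\bar U$, and its projections to the $v$-space and to the $w$-space are open maps. The sets $\{v:D(v,\cdot)\equiv0\}$ and $\{w:D(\cdot,w)\equiv0\}$ are closed and nowhere dense. So are their preimages in the hypersurface, and we choose $(v^*,w^*)$ on the hypersurface outside both.

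Near this point $\delta$ is a local coordinate. An arbitrarily small loop around $\{\delta=0\}$ changes the sign of $\sqrt\delta$, and so exchanges the two roots. The loop can be perturbed to lie in $\Omega$, whose complement has real codimension two. $\square$

**Claim 3.** *Let $U_0=(v_0,w_0)\in\Omega$, let $y(U)$ be a holomorphic solution of (2) near $U_0$, and let $F$ be a linear function that takes distinct values at the solutions for $U_0$. For every $K$ and every nonzero multiaffine $Z$, the function*

$$W(v_1,\dots,v_K,w_1,\dots,w_K):=Z\Big(\big(F(y(v_r,w_s))\big)_{r,s\le K}\Big)$$

*is not identically zero near the point $\omega_0$ at which all $v_r=v_0$ and all $w_s=w_0$.*

**Proof.** Let $Y$ be the set of solutions for $U_0$, and put $y_0=y(U_0)$. Let $\mathcal G$ be the set of lists $(v_1,\dots,w_K)$ for which all the games $(v_r,w_s)$ lie in $\Omega$. It is the complement of a hypersurface, and so is path-connected. A loop in $\mathcal G$ based at $\omega_0$ induces one permutation of $Y$ for each pair $(r,s)$.

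Fix a pair $(r,s)$. By Claim 2(ii), there are $v'$ and $w'$ such that $(v^*,w')$, $(v',w^*)$, and $(v',w')$ all lie in $\Omega$. Hold every $v$ other than $v_r$ at $v'$, and every $w$ other than $w_s$ at $w'$. Move $(v_r,w_s)$ around a small loop as in Claim 2(ii). The solutions for $(r,s)$ are permuted nontrivially. Each of the other games stays in a small ball contained in $\Omega$, so its solutions are not permuted.

Joining this loop to $\omega_0$ by a path in $\mathcal G$ gives a loop at $\omega_0$ that acts nontrivially for $(r,s)$ only. By Claim 2(i), the loops along which all the $v$'s are equal and all the $w$'s are equal act transitively on $Y$. Conjugating by one of them, we obtain a loop $\gamma_{rs}$ that sends $y_0$ to some $y_{rs}\ne y_0$ for the pair $(r,s)$, and acts trivially for every other pair.

Suppose that $W$ vanishes near $\omega_0$. This identity persists under continuation along any product of distinct loops $\gamma_{rs}$. Hence $Z$ vanishes on

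$$\prod_{r,s}\{F(y_0),F(y_{rs})\}.$$

A multiaffine polynomial that vanishes on a product of two-element sets is zero, a contradiction. $\square$

**Proof of Theorem 1.** There are finitely many supports, so it suffices to treat one unanchored support.

The real games with $D=0$ form a null set. Choose a compact set of games in $\Omega$ of measure at least $1-\eta/2$. Cover it by finitely many open cubes of games, each so small that all the solutions of (2) are given by holomorphic functions on a complex neighborhood of its closure. For each cube choose a real linear function $F$ that separates the solutions at its center. Normalize $F$ so that the absolute values of its coefficients sum to one.

Consider a dynamic with at most $n$ states. By (1), each transition probability is the product of a coordinate of a vector $f(v)$ and a coordinate of a vector $g(w)$, where $f$ and $g$ are Borel maps into $\mathbb R^{n^2}$.

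The invariant distribution of a recurrent class is proportional to the vector of principal cofactors of the identity minus the transition matrix of the class. (For a one-state class the cofactor is $1$.) The sum of these cofactors is positive. Therefore, when $F$ is applied to the corresponding marginal probabilities of the limit distribution of this class, the result is

$$\frac{P(f(v),g(w))}{Q(f(v),g(w))},$$

with a nonzero denominator. The polynomials $P$ and $Q$ depend only on $F$, the set of states in the class, and their labels. For given $n$ and $F$, only finitely many pairs $(P,Q)$ arise from all dynamics.

If the marginals of this limit distribution are within $\varepsilon$ of an equilibrium with the given support, then one of the solutions $y(\cdot)$ satisfies

$$\left|\frac{P(f(v),g(w))}{Q(f(v),g(w))}-F(y(v,w))\right|\le\varepsilon.\tag{7}$$

There are finitely many cubes, solutions, and pairs $(P,Q)$. Fix one of each, and let $X$ be the set of games in the cube at which the denominator is nonzero and (7) holds. Let $\rho$ be the relative measure of $X$ in the cube. It suffices to show that $\rho\to0$ as $\varepsilon\to0$, uniformly in $f$ and $g$.

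Take $K$ and $Z$ from Claim 1. Draw $v_1,\dots,v_K$ and $w_1,\dots,w_K$ independently and uniformly from the two factors of the cube. Two applications of Jensen's inequality give

$$\Pr[(v_r,w_s)\in X\text{ for all }r,s]\ \ge\ \Pr[(v_r,w_1)\in X\text{ for all }r]^K\ \ge\ \rho^{K^2}.$$

On the first of these events, $Z$ vanishes at the array of ratios $P/Q$, and this array is within $\varepsilon$ of the array of values $F(y(v_r,w_s))$. The latter values are bounded. For $\varepsilon\le1$ it follows that $|W|\le L\varepsilon$, where $L$ is a Lipschitz constant of $Z$ on a fixed bounded set. Thus

$$\rho^{K^2}\le\Pr\big[\,|W|\le L\varepsilon\,\big].\tag{8}$$

None of $K$, $L$, and $W$ depends on $f$ or $g$. By Claim 3, $W$ is a nonzero holomorphic function. Its restriction to the real cube from which the lists are drawn is therefore a nonzero analytic function, and its zero set is null. The right side of (8) tends to zero with $\varepsilon$, which proves the theorem. $\square$
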